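# Nonparametric regression estimation of conditional tails: how far may the tail index jump?

Claude

*Autonomous unpublished manuscript*

### Abstract

We ask whether the conditional tail index of a Pareto-type distribution can be estimated when it is only a measurable function of a random covariate. The conditional tails are assumed to lie in a Hall class, locally uniformly but with unknown constants, with second order parameter at most $-\beta$ for a known $\beta>0$. From power transformations of log-excesses we build an estimator that is strongly consistent, for any covariate distribution, at almost every point where the tail index jumps upwards by a factor less than $1+\beta$. This factor is sharp. For a covariate with a Lipschitz density, one estimator can be consistent for all such models with tail index in $[\gamma_-,\gamma_+]$ if and only if $\gamma_+<(1+\beta)\gamma_-$. Without local uniformity, no estimator is always consistent, even for a constant tail index. Below the critical factor we also find the minimax exponent for a weighted average of the tail index.

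**Keywords:** tail index, Pareto-type distribution, regression, kernel statistic, universal consistency.

## 1 Introduction

A regression function can be estimated consistently without any smoothness assumption (Stone, 1977; Devroye, 1981). A window around a typical point may contain a few atypical neighbours, but they carry little weight in an average. In extreme value statistics the same neighbours may supply all the large observations. In this paper we determine how much heavier their tails may be before consistent estimation becomes impossible.

Let $Y>0$ be a response, $X$ a covariate in $\mathbb R^p$, and $\bar F(y;x):=\mathbb P(Y>y\mid X=x)$. We consider the model
$$\bar F(y;x)=y^{-1/\gamma(x)}\ell(y;x),\tag{1}$$
with $\gamma(x)>0$ and $\ell(\cdot;x)$ slowly varying. Our starting point is Goegebeur, Guillou and Schorgen (2012), henceforth GGS. They estimate $\gamma(x)$ from kernel weighted sums of $t$-th powers of the log-excesses over a threshold $\omega_n$. They require $h\ln\omega_n\to0$, where $h$ is the bandwidth, and, with $d$ the Euclidean distance, the following condition.

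$(\mathcal F)$ *There are $c_{\bar F}>0$ and $y_0>1$ such that $|\ln\bar F(y;x)/\ln\bar F(y;z)-1|\le c_{\bar F}\,d(x,z)$ for all $x,z$ and $y\ge y_0$.*

Their Lemma 1 can be rearranged as
$$\frac{\mathbb E[(\ln Y-\ln\omega_n)^t\mid Y>\omega_n,X=x]}{\Gamma(t+1)}=(1-\epsilon_n)\gamma^t(x)+\epsilon_n\Big(\frac{\gamma(x)}{1-\rho(x)}\Big)^t+o(\epsilon_n),$$
where $\rho(x)<0$ is the second order parameter and $\epsilon_n\to0$. As a function of $t$, the second order bias thus looks like a group of neighbours with tail index $\gamma(x)/(1-\rho(x))$. GGS combine two powers to remove this bias, and use $(\mathcal F)$ to control the true neighbours. Can the powers tell the two apart, so that $(\mathcal F)$ is not needed?

To our knowledge, all consistency results for nonparametric estimators of $\gamma(x)$ assume some continuity in the covariate. See Gardes and Girard (2008), Daouia *et al.* (2011), Gardes and Stupfler (2014), Goegebeur *et al.* (2015), de Haan and Zhou (2021) and Bladt *et al.* (2025). The obstacle is well known. A finite mixture inherits the largest tail index of its components (see e.g. Brehmer and Strokorb, 2019), and exceedances concentrate where the tail is heaviest (Yang, 2026). For this reason Bladt and Øhlenschlæger (2024) estimate the largest index in a region. We show that, under a locally uniform Hall condition with unknown constants and $\rho\le-\beta$, the index at the point itself can be recovered across jumps by a factor less than $1+\beta$, and that this factor cannot be improved.

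The estimator is constructed in Section 2. Section 3 shows that its conditions are sharp. Section 4 quantifies the loss of information as the critical factor is approached. All proofs are collected in the appendix.

## 2 Construction of the estimator and asymptotic properties

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. The distribution $\mu$ of $X$ is arbitrary. Our only assumption on the response is a locally uniform version of the condition of Hall (1982).

$(\mathcal H_\beta)$ *There are positive measurable functions $\gamma$ and $C$ with the following property. Every point has a neighbourhood $U$ and a constant $M$ such that, for $\mu$-almost all $z\in U$,*
$$\gamma(z)\le M,\quad M^{-1}\le C(z)\le M,\quad\big|\bar F(y;z)-C(z)y^{-1/\gamma(z)}\big|\le My^{-(1+\beta)/\gamma(z)}\ \text{ for } y\ge1.\tag{2}$$

The number $\beta>0$ is known, while $M$ is not. For instance, the Burr model $\bar F(y;z)=(1+y^{-\rho(z)/\gamma(z)})^{1/\rho(z)}$ satisfies $(\mathcal H_\beta)$ for any measurable $\rho\le-\beta$ and any locally bounded measurable $\gamma$.

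Let $\mu_{x,h}$ be $\mu$ conditioned on the closed ball $B(x,h)$, and define
$$\gamma^*(x):=\lim_{h\downarrow0}\ \mu\text{-}\operatorname*{ess\,sup}_{B(x,h)}\gamma,\qquad\Delta(x,h):=\int|\gamma(z)-\gamma(x)|\,\mu_{x,h}(dz).$$
We call $x$ a *Lebesgue point* if $\liminf_{h\downarrow0}h^{-p}\mu(B(x,h))>0$ and $\Delta(x,h)\to0$ as $h\downarrow0$. By the differentiation theorem for measures, $\mu$-almost every point is of this kind (Devroye, 1981). At such a point the ratio $\gamma^*(x)/\gamma(x)\ge1$ measures the upward jump. It can exceed one on a set of full measure.

We use the statistics of GGS with the uniform kernel $K$ on the unit ball and the fixed threshold $1$:
$$T_n^{(t)}(x):=\frac1{nh^p}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big)(\ln Y_i)_+^t\mathbf 1\{Y_i>1\},\qquad t=0,1,2,\dots$$
It is the power, rather than the threshold, that will tend to infinity. Let
$$m_t(z):=\frac1{t!}\,\mathbb E[(\ln Y)_+^t\mathbf 1\{Y>1\}\mid X=z].$$
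For $t\ge1$ we have $m_t(z)=\int_0^\infty v^{t-1}\bar F(e^v;z)\,dv/(t-1)!$, so (2) gives
$$|m_t(z)-C(z)\gamma^t(z)|\le M\Big(\frac{\gamma(z)}{1+\beta}\Big)^t,\qquad t\ge0.\tag{3}$$

If $\gamma^*(x)<(1+\beta)\gamma(x)$, then the indices imitated by the second order terms in a small window all lie below $\gamma(x)$, with a gap. We remove them by a polynomial filter.

Put $\Lambda:=48(1+\beta)$, and for a polynomial $Q(\theta)=\sum_tq_t\theta^t$ let $\|Q\|:=\sum_t|q_t|\Lambda^t$. Call $\delta\in(0,1/2]$ *admissible* if $(1+\delta)^2<1+\beta$. For such $\delta$ let
$$c:=\frac{1+\beta}{1+\delta},\qquad N:=\lceil2/\delta\rceil,\qquad J:=\Big\lceil3\Big(\frac{2c-1}{1+2\delta}\Big)^{2N}\Big\rceil,$$
and define, for integers $k\ge1$,
$$P(\theta):=1-\Big(1-\Big(\frac{2c\theta-1}{2c-1}\Big)^{2N}\Big)^J,\qquad Q_{\delta,k}:=\sum_{i=k+1}^{2k+1}\binom{2k+1}iP^i(1-P)^{2k+1-i}.$$
Finally, let $L_\delta:=3\ln(1+2\|P\|)$.

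**Lemma 1** *The polynomial $Q=Q_{\delta,k}$ satisfies:*

*(i) $|Q|\le e^{-k}$ on the complex disc $\{|2c\theta-1|\le1\}$;*

*(ii) $0\le Q\le1$ on $[0,1]$, and $Q\ge1/2$ on $[(1+\delta)^2/(1+\beta),1]$;*

*(iii) $\|Q\|\le e^{L_\delta k}$.*

Let $q_t$ be the coefficients of this polynomial. For $a>0$ and $j=1,2$ put
$$s_j(z,a):=\sum_tq_ta^{-t-j}m_{t+j}(z).$$

**Lemma 2** *Let $z$ satisfy (2), and let $\theta:=\gamma(z)/a$. If $\theta\le1$, then*
$$|s_j(z,a)-C(z)\theta^jQ(\theta)|\le M\delta^{-1/2}e^{-k}.$$
*If $\theta\le\Lambda$, then $|s_j(z,a)|\le2M\Lambda^2\|Q\|$.*

The scale $a$ must exceed almost all the tail indices in the window. We obtain it from the first estimator of GGS, taken with a large power. Let
$$t_n:=\Big\lfloor\frac{\ln n}{8\ln\Lambda}\Big\rfloor,\qquad a_n:=(1+\delta)\Big(\frac{T_n^{(t_n)}(x)}{t_n!\,T_n^{(0)}(x)}\Big)^{1/t_n},\qquad k_n(\delta):=\Big\lfloor\frac{t_n\ln(1+\delta)}{L_\delta+1}\Big\rfloor.$$
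For independent and identically distributed data, powers of logarithmic order were studied by Kevei *et al.* (2020). With $q_t$ the coefficients of $Q_{\delta,k_n(\delta)}$, our estimator is
$$\tilde\gamma_n(x,\delta):=\frac{\sum_tq_ta_n^{-t}\,T_n^{(t+2)}(x)/(t+2)!}{\sum_tq_ta_n^{-t}\,T_n^{(t+1)}(x)/(t+1)!},\tag{4}$$
and it is set to $1$ when undefined. If $Q$ were a monomial, (4) would be the second estimator of GGS.

We also let $\delta$ decrease. Let $1/\delta_n$ be the largest integer $i\le\ln n$ such that $1/i$ is admissible and $k_n(1/i)\ge\sqrt{\ln n}$. Every large fixed $i$ eventually qualifies, so $\delta_n\to0$. Write $\tilde\gamma_n(x):=\tilde\gamma_n(x,\delta_n)$.

**Theorem 1** *Assume $(\mathcal H_\beta)$, and let $h=h_n\to0$ with $nh^p\ge\sqrt n$. Let $x$ be a Lebesgue point.*

*(i) If $\gamma^*(x)<(1+\beta)\gamma(x)$, then almost surely*
$$\tilde\gamma_n(x)-\gamma(x)=O\big(\Delta(x,h)+\sqrt{\ln n}\,e^{-\sqrt{\ln n}}\big)\longrightarrow0.$$

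*(ii) If $\delta$ is admissible and $(1+\delta)^3\gamma^*(x)<(1+\beta)\gamma(x)$, then almost surely*
$$\tilde\gamma_n(x,\delta)-\gamma(x)=O\big(\Delta(x,h)+n^{-\kappa_0}\big),$$
*where $\kappa_0>0$ depends only on $\beta$ and $\delta$.*

The smoothing error $\Delta(x,h)$ is the same as in mean regression. It carries no factor $\ln\omega_n$, and it does not involve the oscillation of $C$ or of the second order term. Downward jumps may be of any size.

This robustness can be had without losing efficiency in smooth models. Take $h=n^{-1/(2p)}$, and project any estimator $\hat\gamma_n(x)$ onto the interval with centre $\tilde\gamma_n(x)$ and radius $1/\ln n$. The projection is consistent under the conditions of Theorem 1(i). If (1) and $(\mathcal F)$ also hold, then $\gamma$ is locally Lipschitz, so that $\tilde\gamma_n(x)-\gamma(x)=o(1/\ln n)$. If moreover $\hat\gamma_n(x)-\gamma(x)=o_{\mathbb P}(1/\ln n)$, the projection equals $\hat\gamma_n(x)$ with probability tending to one, and has the same limiting distribution.

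The constants in our construction were chosen to simplify the proofs. They are far too large for practical use, and we make no claim about finite samples.

## 3 Sharpness of the conditions

From now on $\mu$ is a fixed distribution with a Lipschitz density, and estimators may depend on it. An estimator $\hat\gamma_n$ is a jointly measurable function of the sample and of $x$. We call it *consistent* in a model if $\hat\gamma_n(X)-\gamma(X)\to0$ in probability, where $X\sim\mu$ is independent of the sample.

For constants $\gamma>0$ and $\rho<0$, let $\mathcal M(\gamma,\rho)$ be the class of models that satisfy $(\mathcal F)$ and $(\mathcal H_{|\rho|})$ and in which, for every $z$,
$$\bar F(y;z)=C(z)y^{-1/\gamma}\{1+D(z)y^{\rho/\gamma}(1+o(1))\}\quad\text{as }y\to\infty,\qquad D(z)\ne0.$$
These models meet all the distributional assumptions of GGS.

**Theorem 2** *Let $0<\gamma_0<\gamma_1$, and suppose that $\hat\gamma_n$ is consistent in every model of $\mathcal M(\gamma_1,1-\gamma_1/\gamma_0)$. Then for every $\eta>0$ there is a Borel set $A$ with $\mu(A)<\eta$ such that, in the strict Pareto model*
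$$\bar F(y;z)=y^{-1/\gamma(z)},\quad y\ge1,\qquad\gamma=\gamma_1\text{ on }A,\quad\gamma=\gamma_0\text{ off }A,$$
*we have $\hat\gamma_n(X)\to\gamma_1$ in probability along a subsequence.*

Identifiability is not the issue, since $\gamma$ is determined almost everywhere by the law of $(X,Y)$. The proof hides a mixture in the fine structure of the covariate, a device also used by Shah and Peters (2020) for conditional independence tests.

Apply Theorem 1(i) in one direction, and Theorem 2 with $(\gamma_0,\gamma_1)=(\gamma_-,\gamma_+)$ in the other. This gives the answer to our question.

**Corollary 1** *Let $\beta>0$ and $0<\gamma_-<\gamma_+$. There is an estimator that is consistent in every model satisfying $(\mathcal H_\beta)$ and $\gamma_-\le\gamma(\cdot)\le\gamma_+$ if and only if*
$$\gamma_+<(1+\beta)\gamma_-.$$

Theorem 2 also shows that a bound on $\rho$ has to be known. An estimator that is consistent in $\mathcal M(\gamma,\rho)$ for all $\gamma$ and $\rho$ fails for some jump by any prescribed factor greater than one. By Lemmas 1 and 2 and Theorem 1 of GGS, this applies to both of their basic estimators with, say, $h=n^{-1/(2p)}$ and $\omega_n=\ln n$.

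Next we examine the role of the constant $M$ in (2). If it is known, the jumps need no restriction.

**Proposition 1** *Suppose that (2) holds for $\mu$-almost all $z$ with known $\beta$ and $M$. Then there is an estimator that converges almost surely to $\gamma(x)$ for $\mu$-almost every $x$.*

At the other extreme, if $M$ is only known to be finite at almost every point, then even a constant tail index is out of reach.

**Theorem 3** *Let $0<\gamma_0<\gamma_1$ and $\rho<0$, and suppose that $\hat\gamma_n$ is consistent in every model of $\mathcal M(\gamma_1,\rho)$. Then there is a model such that:*

*(i) the conditional law of $Y$ given $X=z$ is continuous in $z$ for the total variation distance;*

*(ii) for $\mu$-almost every $z$, $\bar F(y;z)=(1+y^{-\rho/\gamma_0})^{1/\rho}$ for all sufficiently large $y$;*

*(iii) $\hat\gamma_n(X)\to\gamma_1$ in probability along a subsequence.*

## 4 Rate of convergence for the averaged tail index

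The term $\Delta(x,h)$ in Theorem 1 can vanish arbitrarily slowly. To isolate the statistical difficulty we fix the window, that is, we estimate
$$\bar\gamma:=\frac{\int C\gamma\,d\mu}{\int C\,d\mu}.$$
When $C\equiv1$, as in the Burr model, this is $\mathbb E[\gamma(X)]$.

Fix $0<\gamma_-<\gamma_+$ and $M\ge2$. Let $\mathcal P$ be the class of models in which, for all $z$, $\gamma_-\le\gamma(z)\le\gamma_+$ and the last two conditions in (2) hold. Put
$$\mathcal E_n:=\inf_{\hat\gamma}\sup_{\mathcal P}\mathbb E|\hat\gamma-\bar\gamma|,\qquad r:=\gamma_+/\gamma_-.$$
For $r<1+\beta$, consider the slit strip
$$\mathcal S:=\{\alpha\in\mathbb C:\ 1/2<\operatorname{Re}\alpha<1+\beta\}\setminus[1,r].$$
Let $u$ be the bounded harmonic function on $\mathcal S$ with boundary value $1$ on the left line, and $0$ on the slit and on the right line. Define
$$\kappa:=\tfrac12\max_{r\le\alpha\le1+\beta}u(\alpha)>0.$$

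**Theorem 4** *If $r<1+\beta$, then $\mathcal E_n=n^{-\kappa+o(1)}$, and the lower bound already holds for the models with $C\equiv1$. If $r\ge1+\beta$, then $\mathcal E_n\ge(\gamma_+-\gamma_-)/4$ for all $n$.*

By the maximum principle,
$$2(1-\operatorname{Re}\alpha)\le u(\alpha)\le\frac{1+\beta-\operatorname{Re}\alpha}{\beta+1/2}\quad\text{on }\mathcal S.\tag{5}$$
Hence $\kappa\le(1+\beta-r)/(2\beta+1)$, which vanishes at the critical factor. As $r\downarrow1$ the slit shrinks to a point, which is polar, and $u$ tends to the upper bound in (5). Therefore $\kappa\to\beta/(2\beta+1)$, the exponent found by Hall and Welsh (1984) in the absence of covariates.

## Appendix: Proofs

### Proof of Lemma 1

Put $R:=2c-1>1+2\delta$ and $w:=((2c\theta-1)/R)^{2N}$, so that $P=1-(1-w)^J$. We record three properties of $P$.

- For $\theta\in[0,1]$ we have $w\in[0,1]$, and hence $P\in[0,1]$.
- If in addition $\theta\ge(1+\delta)^2/(1+\beta)$, then $2c\theta-1\ge1+2\delta$. Thus $Jw\ge3$ and $1-P\le e^{-3}<1/16$.
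- On the disc, $J|w|\le JR^{-2N}\le4(1+2\delta)^{-4/\delta}\le4\cdot2^{-8}$. Thus $|P|\le e^{1/64}-1<1/16$.

Write $Q=A_k(P)$, where $A_k(\xi):=\sum_{i>k}\binom{2k+1}i\xi^i(1-\xi)^{2k+1-i}$ is the usual majority polynomial. It maps $[0,1]$ into itself and satisfies $A_k(\xi)+A_k(1-\xi)=1$. For complex $|\xi|\le1/16$,
$$|A_k(\xi)|\le4^k\,16^{-k-1}(17/16)^k\le e^{-k}.$$
This proves (i) and (ii). The norm $\|\cdot\|$ is submultiplicative, so $\|Q\|\le(1+2\|P\|)^{2k+1}$, which gives (iii). $\square$

### Proof of Lemma 2

The second assertion follows from $m_t(z)\le2M\gamma^t(z)$, see (3). For the first, let $\phi(v):=\sum_tq_tv^{t+j-1}/(t+j-1)!$. Then
$$s_j(z,a)=\int_0^\infty\phi(v)\bar F(e^{av};z)\,dv,\qquad\int_0^\infty\phi(v)e^{-\alpha v}dv=\alpha^{-j}Q(1/\alpha)\quad(\operatorname{Re}\alpha>0).$$
By (2) and $\theta\le1$,
$$|s_j(z,a)-C(z)\theta^jQ(\theta)|\le M\int_0^\infty|\phi(v)|e^{-(1+\beta)v}dv.$$
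The map $\alpha\mapsto1/\alpha$ sends the line $\operatorname{Re}\alpha=c$ into the boundary of the disc in Lemma 1(i). As $c>1$, Plancherel's identity gives
$$\int_0^\infty\phi^2(v)e^{-2cv}dv\le\frac{e^{-2k}}{2\pi}\int_{\mathbb R}\frac{d\tau}{c^2+\tau^2}=\frac{e^{-2k}}{2c}.$$
Since $1+\beta-c=c\delta$, the Cauchy–Schwarz inequality yields $\int_0^\infty|\phi|e^{-(1+\beta)v}dv\le e^{-k}/(2c\sqrt\delta)$. $\square$

### Proof of Theorem 1

We treat both parts together, with $\delta=\delta_n$ in (i), and we write $k=k_n(\delta)$. No implied constant depends on $\delta$ or on $t$.

Put $\mu_n:=\mu_{x,h}$, $\pi_n:=\mu(B(x,h))$ and $\gamma_x:=\gamma(x)$. For large $n$, both (2) and $\gamma(z)\le(1+\beta)\gamma_x$ hold for $\mu_n$-almost all $z$. Moreover $n\pi_n\gtrsim\sqrt n$. Let $e_t(y):=(\ln y)_+^t\mathbf 1\{y>1\}/t!$ and
$$\hat m_t:=\frac1{n\pi_n}\sum_{i=1}^n\mathbf 1\{X_i\in B(x,h)\}e_t(Y_i),\qquad\bar m_t:=\mathbb E\hat m_t=\int m_t\,d\mu_n.$$
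Then $a_n=(1+\delta)(\hat m_{t_n}/\hat m_0)^{1/t_n}$, and the estimator equals $a_nS_2/S_1$, where $S_j:=\sum_tq_ta_n^{-t-j}\hat m_{t+j}$.

*Step 1: simultaneous control of all powers.* By (3) and $(12t)!\le12^{12t}(t!)^{12}$,
$$\mathbb E[e_t^{12}(Y)\mid X\in B(x,h)]\le2M\{12(1+\beta)\gamma_x\}^{12t}=2M(\Lambda\gamma_x/4)^{12t}.$$
Rosenthal's inequality then gives
$$\mathbb E|\hat m_t-\bar m_t|^{12}\lesssim(n\pi_n)^{-6}(\Lambda\gamma_x/4)^{12t}\lesssim n^{-3}(\Lambda\gamma_x/4)^{12t}.$$
Hence $|\hat m_t-\bar m_t|>n^{-1/8}(\Lambda\gamma_x/2)^t$ has probability $O(n^{-3/2}2^{-12t})$, which is summable in $(n,t)$. Almost surely, for all large $n$,
$$|\hat m_t-\bar m_t|\le n^{-1/8}(\Lambda\gamma_x/2)^t\quad\text{for all }t\ge0.\tag{6}$$
The rest of the proof is deterministic, given (6). In particular, the dependence of $a_n$ on the data plays no role.

*Step 2: the scale.* Let $G_n:=(\int\gamma^{t_n}d\mu_n)^{1/t_n}$. By Jensen's inequality and the definition of $\gamma^*$,
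$$\gamma_x-\Delta(x,h)\le G_n\le\gamma^*(x)+o(1).$$
By (3), the ratio $\bar m_{t_n}/G_n^{t_n}$ lies between $M^{-1}-M(1+\beta)^{-t_n}$ and $2M$. Since $n^{-1/8}\le\Lambda^{-t_n}$, (6) gives $|\hat m_{t_n}-\bar m_{t_n}|\le(\gamma_x/2)^{t_n}=o(G_n^{t_n})$.

Furthermore, (2) and monotonicity imply $\bar F(1;z)\ge M^{-1}\xi-M\xi^{1+\beta}$ for every $\xi\in(0,1]$. So $\bar m_0$, and with it $\hat m_0$, stays bounded away from $0$ and $\infty$. Consequently
$$a_n=(1+\delta)G_n\,e^{O(1/t_n)}.\tag{7}$$
In particular $a_n$ is bounded and eventually exceeds $\gamma_x/2$. By Markov's inequality,
$$\mu_n(\gamma>a_n)\le(G_n/a_n)^{t_n}\lesssim(1+\delta)^{-t_n}\le e^{-(L_\delta+1)k}.\tag{8}$$

*Step 3: the filter.* Put $\theta(z):=\gamma(z)/a_n$, so that $\theta\le2(1+\beta)\le\Lambda$ almost everywhere for $\mu_n$. By (6), Lemma 1(iii) and $n^{-1/8}\le(1+\delta)^{-t_n}$,
$$\Big|S_j-\int s_j(z,a_n)\,\mu_n(dz)\Big|\le\Lambda^2\|Q\|n^{-1/8}\le\Lambda^2e^{-k}.$$
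By (8) and the second part of Lemma 2, the set $\{\theta>1\}$ contributes $O(e^{-k})$ to the integral. The first part of Lemma 2 now gives
$$S_j=\int_{\{\theta\le1\}}C\theta^jQ(\theta)\,d\mu_n+O(\varepsilon_n),\qquad\varepsilon_n:=\delta^{-1/2}e^{-k}.\tag{9}$$
In case (i) we have $\varepsilon_n\le\sqrt{\ln n}\,e^{-\sqrt{\ln n}}$. In case (ii) we have $\varepsilon_n=O(n^{-\kappa_0})$, with $\kappa_0:=\ln(1+\delta)/\{8(L_\delta+1)\ln\Lambda\}$.

By (7) and the assumption on $\gamma^*(x)$,
$$\limsup_n\frac{(1+\delta)^2a_n}{1+\beta}<\gamma_x.$$
Together with $\Delta(x,h)\to0$ and (8), this shows that the set $\{(1+\delta)^2/(1+\beta)\le\theta\le1\}$ has $\mu_n$-measure tending to one. Lemma 1(ii) and (9) then yield $\liminf S_1\ge1/\{2M(1+\beta)\}$. Finally,
$$a_nS_2-\gamma_xS_1=\int_{\{\theta\le1\}}C\theta Q(\theta)\,(\gamma-\gamma_x)\,d\mu_n+O(\varepsilon_n)=O(\Delta(x,h)+\varepsilon_n).$$
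Division by $S_1$ completes the proof. $\square$

### An auxiliary lemma

Below, weak convergence means weak* convergence in $L^\infty(\mu)$. If $\psi$ is bounded, measurable and $1$-periodic, then $z\mapsto\psi(lz_1)$ converges weakly to $\int_0^1\psi$ as $l\to\infty$, where $z_1$ is the first coordinate of $z$. This is Fejér's lemma, which applies because $\mu$ has a density.

**Lemma 3** *Let $f_1,\dots,f_q$ be integrable functions on $(0,\infty)$. Consider models with conditional densities $\sum_iw_{i,l}(z)f_i(y)$, where the $w_{i,l}$ are uniformly bounded and converge weakly to $w_i$ as $l\to\infty$. For fixed $n$, the expectation of any bounded measurable function of the sample converges to its expectation under the conditional density $\sum_iw_i(z)f_i(y)$.*

*Proof.* After integrating out the responses, the expectation is a finite sum of terms $\int H\,(w_{i_1,l}\otimes\dots\otimes w_{i_n,l})\,d\mu^{\otimes n}$, with $H$ bounded and independent of $l$. These terms converge when $H$ is a product of functions of one variable. Such products span a dense subspace of $L^1(\mu^{\otimes n})$, and uniform boundedness gives the general case. $\square$

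In the next proofs, $\mathcal L_n:=\mathbb E[1\wedge|\hat\gamma_n(X)-\gamma_1|]$ is regarded as a function of the model. Lemma 3 applies to it.

### Proof of Theorem 2

The set $\mathcal W:=\{w\in L^\infty(\mu):0\le w\le1\}$ is compact and metrizable in the weak topology. To $w\in\mathcal W$ we attach the model
$$\bar F(y;z)=w(z)y^{-1/\gamma_1}+(1-w(z))y^{-1/\gamma_0},\qquad y\ge1.$$
By Lemma 3, each $\mathcal L_n$ is continuous on $\mathcal W$.

Suppose that $w$ is Lipschitz, with values in $[\varepsilon,1-\varepsilon]$ for some $\varepsilon>0$. Then
$$|\ln\bar F(y;x)-\ln\bar F(y;z)|\le|w(x)-w(z)|/\varepsilon,\qquad|\ln\bar F(y;z)|\ge(\ln y)/\gamma_1,$$
so $(\mathcal F)$ holds. The model therefore belongs to $\mathcal M(\gamma_1,1-\gamma_1/\gamma_0)$, and $\mathcal L_n(w)\to0$. Such functions $w$ are dense in $\mathcal W$. Hence the open sets
$$U_i:=\bigcup_{n\ge i}\{w:\mathcal L_n(w)<1/i\},\qquad i\ge1,$$
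are dense.

The sets $V_i:=\{w:\int w(1-w)\,d\mu<1/i\}$ are open, because $\int w^2d\mu$ is weakly lower semicontinuous. They are also dense. Indeed, they contain all indicator functions, and a simple function $w$ is the weak limit of $\mathbf 1\{lz_1-\lfloor lz_1\rfloor<w(z)\}$.

By Baire's theorem, $\bigcap_i(U_i\cap V_i)$ meets the nonempty open set $\{w:\int w\,d\mu<\eta\}$. Any element of the intersection is an indicator $\mathbf 1_A$ with $\mu(A)<\eta$ and $\liminf_n\mathcal L_n(\mathbf 1_A)=0$. $\square$

### Proof of Proposition 1

Take $h=n^{-1/(2p)}$. For integers $i\ge2$, let $\hat F_i$ be the proportion of responses exceeding $i$ among the observations with covariate in $B(x,h)$. By the differentiation theorem and Bernstein's inequality, for $\mu$-almost every $x$ we have almost surely $\hat F_i\to\bar F(i;x)$ for all $i$. Choose $(\hat C,\hat\gamma)$ measurably to minimize
$$\sum_{i\ge2}2^{-i}\big(|\hat F_i-C'i^{-1/\gamma'}|-Mi^{-(1+\beta)/\gamma'}\big)_+$$
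over $(C',\gamma')\in[M^{-1},M]\times[0,M]$, where the powers of $i$ are read as $0$ when $\gamma'=0$.

This criterion is continuous on a compact set, and it converges uniformly to the same expression with $\bar F(i;x)$ in place of $\hat F_i$. The limit vanishes at $(C(x),\gamma(x))$. Letting $i\to\infty$ shows that all its zeros have $\gamma'=\gamma(x)$. Hence $\hat\gamma\to\gamma(x)$. $\square$

### Proof of Theorem 3

Let $F_0,F_1$ be the Burr distributions with parameters $(\gamma_0,\rho)$ and $(\gamma_1,\rho)$, and let $f_0,f_1$ be their densities. Fix $y_*>1$ such that $f_1\ge f_0$ on $(y_*,\infty)$. For an interval $I\subset(y_*,\infty)$ put
$$\pi_I:=\int_I(f_1-f_0),\qquad d_I:=(f_1-f_0)\mathbf 1_I-\frac{\pi_I}{F_0(1)}f_0\mathbf 1_{(0,1]}.$$
Then $\int d_I=0$, $\int|d_I|=2\pi_I$, and $d_I$ is additive in $I$.

Let $\psi_j$ be the $1$-periodic function that consists, on each period, of a triangle with base $2^{-j}$ and height $2^{j+1}$. Its mean is one. We shall choose integers $l_j$ and points $y_*<y_1<y_2<\cdots$ with
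$$4^{j+1}\bar F_1(y_j)\le F_0(1).\tag{10}$$
With $\phi_j(z):=\psi_j(l_jz_1)$ and $I_j:=(y_j,y_{j+1}]$, define
$$H_j(y;z):=f_0(y)+\sum_{i<j}\phi_i(z)d_{I_i}(y)+d_{(y_j,\infty)}(y),\qquad H_\infty:=f_0+\sum_{i\ge1}\phi_id_{I_i}.$$
By (10) these are conditional densities. The last series converges in $L^1(dy)$ uniformly in $z$, which gives (i). For $y>y_j$ we have $H_j(y;z)=f_1(y)$, so $H_j\in\mathcal M(\gamma_1,\rho)$.

Suppose that $H_j$ has been fixed. We make three choices in turn.

1. Choose $n_j>n_{j-1}$ with $\mathcal L_{n_j}(H_j)\le1/j$.
2. Choose $y_{j+1}>y_j$ satisfying (10) and $\bar F_1(y_{j+1})\le1/(jn_j)$.
3. Choose $l_j$ so large that $\mu(\phi_j>0)\le2^{1-j}$, $\int\phi_j\,d\mu\le2$ and $\mathcal L_{n_j}(H_{j+1})\le2/j$.

The third choice is possible by Fejér's lemma and Lemma 3, since $H_{j+1}-H_j=(\phi_j-1)d_{I_j}$.

The $L^1$ distance between the joint laws under $H_\infty$ and $H_{j+1}$ is at most
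$$\sum_{i>j}2\pi_{I_i}\int|\phi_i-1|\,d\mu\le6\bar F_1(y_{j+1})\le\frac6{jn_j}.$$
Hence $\mathcal L_{n_j}(H_\infty)\le8/j$, which is (iii). By the Borel–Cantelli lemma, for $\mu$-almost every $z$ only finitely many $\phi_j(z)$ are nonzero. This gives (ii). $\square$

### Proof of Theorem 4

Replacing $Y$ by $Y^{1/\gamma_+}$, we may assume that $\gamma_+=1$. Put $\lambda:=1+\beta$ and $I:=[1,r]$, so that $1/\gamma(z)\in I$.

*Reduction to mixtures.* Take finitely many absolutely continuous response laws that are allowed in $\mathcal P$ and have $C=1$, together with mixing weights. Assign these laws to the points $z$ according to the fractional part of $lz_1$, using intervals whose lengths are the weights. As $l\to\infty$, the value of $\bar\gamma$ tends to the average of the indices. By Lemma 3, the expectation of any bounded statistic tends to its value in the model where $Y$ is independent of $X$ and follows the mixture. For lower bounds we may therefore use such mixtures, with the average index as target.

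If $r\ge\lambda$, the survival function $(y^{-1}+y^{-r})/2$ is such a mixture, with target $(1+1/r)/2$. It also defines a member of $\mathcal P$ with $\gamma\equiv1$ and $C\equiv1/2$. Thus $\mathcal E_n\ge(1-1/r)/4$. From now on $r<\lambda$.

*Upper bound.* We use a classical $\bar\partial$ approach to Runge approximation. Theorem 4.4.2 of Hörmander (1990) states, in one variable, that if $\varphi$ is subharmonic on an open set $\Omega$ and $\int_\Omega|f|^2e^{-\varphi}<\infty$, then $\bar\partial\xi=f$ has a solution with
$$\int_\Omega|\xi|^2e^{-\varphi}(1+|\alpha|^2)^{-2}\le\int_\Omega|f|^2e^{-\varphi}.$$

Extend $u$ by zero to $I$ and to $\{\operatorname{Re}\alpha\ge\lambda\}$. Extend it to $\{0<\operatorname{Re}\alpha<1/2\}$ by the reflection $u(\alpha):=2-u(1-\bar\alpha)$. The result is continuous and subharmonic on $\Omega:=\{\operatorname{Re}\alpha>0\}$.

Fix $\eta\in(0,\kappa)$, and let $\alpha_0\in(r,\lambda)$ satisfy $u(\alpha_0)=2\kappa$. By the maximum principle, the component of $\{u>2\kappa-\eta\}\cap\mathcal S$ containing $\alpha_0$ reaches the line $\operatorname{Re}\alpha=1/2$. As $u$ is symmetric about the real axis, there is a polygonal path from $\alpha_0$ to $1/2$ that lies in $\{u>2\kappa-\eta\}$ and in the closed upper half-plane. Together with its mirror image it winds once around $I$. Mollifying the winding number gives a smooth function $\chi$, compactly supported in $\{0<\operatorname{Re}\alpha<\lambda\}$, such that $\chi=1$ near $I$ and $u>2\kappa-\eta$ on the support of $\bar\partial\chi$.

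By (5) and continuity, we can choose $\varepsilon\in(0,1/8)$ such that:

- $u\le\eta$ and $\chi=1$ within distance $\varepsilon$ of $I$;
- $u\le\eta$ and $\chi=0$ on $\{\operatorname{Re}\alpha\ge\lambda-2\varepsilon\}$;
- $u\le1+\eta$ on $\{\operatorname{Re}\alpha\ge1/2-2\varepsilon\}$.

For $j\in\{0,1\}$, apply Hörmander's theorem with $\varphi=u\ln n$ and $f=\alpha^{4-j}\bar\partial\chi$. The right-hand side of the estimate is $O(n^{-2\kappa+\eta})$, and $\Psi:=\alpha^{-j}\chi-\alpha^{-4}\xi$ is holomorphic on $\Omega$. The mean value inequality on discs of radius $\varepsilon$ gives
$$\begin{aligned}|\Psi-\alpha^{-j}|&\lesssim n^{-\kappa+\eta}&&\text{on }I,\\|\Psi|&\lesssim|\alpha|^{-2}n^{-\kappa+\eta}&&\text{for }\operatorname{Re}\alpha\ge\lambda-\varepsilon,\\|\Psi|&\lesssim|\alpha|^{-2}n^{1/2-\kappa+\eta}&&\text{for }\operatorname{Re}\alpha\ge1/2-\varepsilon.\end{aligned}$$

Let $\phi$ be the real part of the inverse Laplace transform of $\Psi$. Inverting along the two vertical lines, we obtain
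$$|\phi(v)|\lesssim n^{-\kappa+\eta}\min\{e^{(\lambda-\varepsilon)v},\ \sqrt n\,e^{(1/2-\varepsilon)v}\}.$$
Let $Z:=\int_0^{(\ln Y)_+}\phi(v)\,dv$. By (2),
$$\mathbb E[Z\mid X=z]=\int_0^\infty\phi(v)\bar F(e^v;z)\,dv=C(z)\gamma^j(z)+O(n^{-\kappa+\eta}).$$
Since $\bar F(e^v;z)\le2Me^{-v}$, we also have $\mathbb EZ^2\lesssim n^{1-2\kappa+2\eta}$. The sample mean of $Z$ thus estimates $\int C\gamma^jd\mu$ with root mean squared error $O(n^{-\kappa+\eta})$, uniformly over $\mathcal P$. As $\int C\,d\mu\ge1/M$, the ratio of the two sample means, truncated to $[1/r,1]$, has risk $O(n^{-\kappa+\eta})$.

*Lower bound.* We combine Le Cam's two-point method with duality, in the spirit of Donoho and Liu (1991) and Polyanskiy and Wu (2019).

Let $V$ be the real vector space of pairs $(\sigma,\varrho)$ of the following kind. The signed measure $\sigma$ has finite support in $I$ and total mass zero. The function $\varrho$ is measurable on $(0,\infty)$, with $\int\varrho=0$ and $\sup_ve^{\lambda v}|\varrho(v)|<\infty$. Put
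$$\|(\sigma,\varrho)\|_V:=\max\{|\sigma|(I),\ \sup_ve^{\lambda v}|\varrho(v)|\},\qquad f_{\sigma,\varrho}(v):=\int\alpha e^{-\alpha v}\sigma(d\alpha)+\varrho(v),$$
and
$$\epsilon_n:=\sup\Big\{\int\alpha^{-1}\sigma(d\alpha):\ \|(\sigma,\varrho)\|_V\le1,\ \ n\int_0^\infty f_{\sigma,\varrho}^2e^vdv\le1\Big\}.$$
Taking $\sigma$ proportional to $\delta_1-\delta_r$ and $\varrho=0$ shows that $\epsilon_n\gtrsim n^{-1/2}$.

Consider a pair that satisfies both constraints. Write $\sigma=\sigma_+-\sigma_-$, where $\sigma_+$ and $\sigma_-$ have mass $s\le1/2$, and define two densities for $\ln Y$:
$$\begin{aligned}p_+&:=\Big(1-\frac s2\Big)\Big(e^{-v}+\frac{\varrho}{2-s}\Big)+\frac12\int\alpha e^{-\alpha v}\sigma_+(d\alpha),\\p_-&:=\Big(1-\frac s2\Big)e^{-v}+\frac12\int\alpha e^{-\alpha v}\sigma_-(d\alpha).\end{aligned}$$
Both are finite mixtures of allowed laws with $C=1$, and their targets differ by $\frac12\int\alpha^{-1}d\sigma$. Since $p_+-p_-=f_{\sigma,\varrho}/2$ and $p_-\ge3e^{-v}/4$, their chi-square divergence is at most $1/(3n)$. The total variation distance between the $n$-fold products is then less than $1/2$, and Le Cam's inequality gives $\mathcal E_n\gtrsim\epsilon_n$.

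It remains to bound $\epsilon_n$ from below. Embed $V$ into $V\times L^2(e^vdv)$, equipped with the maximum norm, by mapping $(\sigma,\varrho)$ to $((\sigma,\varrho),\sqrt nf_{\sigma,\varrho})$. The Hahn–Banach theorem provides a function $\Phi$ such that
$$\int_0^\infty\Phi^2e^{-v}dv\le n\epsilon_n^2,\qquad\Big|\int\alpha^{-1}d\sigma-\int_0^\infty\Phi f_{\sigma,\varrho}\,dv\Big|\le\epsilon_n\|(\sigma,\varrho)\|_V\ \text{ on }V.$$
The function $\Psi(\alpha):=\int_0^\infty\Phi(v)\alpha e^{-\alpha v}dv$ is holomorphic for $\operatorname{Re}\alpha>1/2$, and
$$|\Psi(\alpha)|\le|\alpha|\,\epsilon_n\sqrt n\,(2\operatorname{Re}\alpha-1)^{-1/2}.\tag{11}$$
First take $\sigma=\delta_\alpha-\delta_1$ and $\varrho=0$. Then take $\sigma=0$, and let $\varrho$ be the real or the imaginary part of $\alpha e^{-\alpha v}-\lambda e^{-\lambda v}$. This gives
$$|\Psi(\alpha)-\alpha^{-1}-\Psi(1)+1|\le2\epsilon_n\ \text{ on }I,\qquad|\Psi(\alpha)-\Psi(\lambda)|\le3|\alpha|\epsilon_n\ \text{ for }\operatorname{Re}\alpha\ge\lambda.$$

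Fix $\eta\in(0,1/2)$. By (11), both differences are $O(|\alpha|\epsilon_n\sqrt n)$ on $\{\operatorname{Re}\alpha\ge3/4\}$. The two-constants theorem, that is, the maximum principle for the logarithm of the modulus, shows that they are $O(|\alpha|\epsilon_nn^\eta)$ on neighbourhoods of fixed width of $I$ and of $\{\operatorname{Re}\alpha\ge\lambda\}$, respectively.

The operator $\Psi\mapsto G:=(\alpha^2\Psi')'$ annihilates constants and $\alpha^{-1}$. Cauchy's estimates therefore give $|G/\alpha^3|\lesssim\epsilon_nn^\eta$ on $I$ and on the line $\operatorname{Re}\alpha=\lambda$. They also give
$$\int_r^\lambda G(\alpha)\,d\alpha=\lambda^2\Psi'(\lambda)-r^2\Psi'(r)=1+O(\epsilon_nn^\eta).\tag{12}$$
By (11), $|G/\alpha^3|\lesssim\epsilon_n\sqrt n$ for $\operatorname{Re}\alpha\ge(1+\eta)/2$. By (5), $u\ge1-\eta$ on the boundary line of this half-plane. The maximum principle on the part of $\mathcal S$ to the right of that line yields
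$$|G/\alpha^3|\lesssim\epsilon_n\,n^{\eta+u/(2-2\eta)}.$$
Since $u\le2\kappa$ on $[r,\lambda]$, (12) implies $1\lesssim\epsilon_nn^{\eta+\kappa/(1-\eta)}$. As $\eta$ is arbitrary, the theorem follows. $\square$
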